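# TWO-SIDED ENTROPY BOUNDS IN THE UNIFORM $L_1$ LAW OF LARGE NUMBERS FOR MARTINGALES WITH PRESCRIBED CONDITIONAL LAWS

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** We study weighted averages of martingale differences, in the sup norm over a countable set, uniformly over a family specified through the conditional laws of the summands. For $m$ summands with integrable norms and arbitrary weights $a_k$, a metric entropy determines the largest $L_1$ norm, up to an additive moment term and a factor of order $\log m$. The main step is a Sudakov type minoration. Under uniform integrability we also replace total boundedness and equicontinuity by a bracketing condition. It is sufficient for the uniform law whenever $\sum a_k^2\to0$, and necessary when, in addition, $m\sum a_k^2$ is bounded.

*AMS subject classifications.* Primary 60F25; secondary 60G42, 62L05.

*Key words and phrases.* Uniform laws of large numbers, martingale arrays, Sudakov minoration, bracketing.

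## 1. Introduction

For i.i.d. observations the uniform law of large numbers is well understood. It is characterized by random entropy (Vapnik and Chervonenkis, 1981; Giné and Zinn, 1984) and by shattering (Talagrand, 1987), and its rate is known up to constants (see Talagrand, 2021). For dependent observations one commonly passes from a pointwise law to a uniform one by assuming equicontinuity. Datta and Hannan (1997) did this in $L_1$ for weighted averages of martingale differences, uniformly over a family of probability measures. They required a totally bounded index set, uniformly integrable norms and small conditional expected oscillations. Their conditions are only sufficient, and their theorem gives no rate.

These hypotheses involve only the joint distribution of the conditional laws of the summands. We ask how large the average can be when that distribution is given. We work with a countable index set and one filtration for all indices. Theorem 2.1 bounds the worst case from above and below by the same entropy. It allows arbitrary weights on $m<\infty$ summands and needs only integrable norms. Apart from a moment term, the two bounds differ by a factor of order $\log m$, and this factor is attained. Theorem 2.2 retains uniform integrability and replaces the other two hypotheses by a bracketing condition on the conditional laws. For equal or nearly equal weights, no weaker condition on those laws suffices.

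The closest earlier work comes from online learning. Rakhlin, Sridharan and Tewari (2015) characterized the bounded classes that obey the martingale uniform law under *all* distributions. Block, Dagan and Rakhlin (2021) gave chaining upper bounds, with matching worst case lower bounds for sufficiently small classes. Under constraints on the distribution, Rakhlin, Sridharan and Tewari (2011) and Wu et al. (2022) obtained upper bounds from Rademacher averages and from sequential covers. Blanchard and Kpotufe (2025) characterized the learnability of binary classes when each conditional law lies in a fixed set. We know of no earlier entropy minoration for martingales with an arbitrary prescribed distribution of conditional laws.

Several ideas are borrowed. Truncated distances are Talagrand's. Fractional sequential covers appear in Block et al. (2021), and building covers from the mistakes of a predictor is due to Ben-David, Pál and Shalev-Shwartz (2009). Zadik (2026) and Liu and Zadik (2026) prove minorations for Gaussian and Bernoulli processes by sending a random index through a noisy channel. Our channel uses feedback, as in the posterior matching of Shayevitz and Feder (2011), so that its outputs can be used to construct a martingale.

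Section 3 examines the conditions, and Section 4 gives an application to sequential designs.

## 2. The Setting, Definitions and the Main Results

Let $S$ be countable, let $\mathcal X=\mathbb R^S$, and put $\|z\|=\sup_s|z(s)|$. For each $n$ we are given positive weights $a_k=a_{k,n}$ with sum one, $k=1,\dots,m$, where $m=m_n\le\infty$. Put $b_n=\sum a_k^2$.

A *row* is a sequence $X=(X_k)$ of random elements of $\mathcal X$, adapted to a filtration $(\mathcal F_k)$, such that $\sum a_kE\|X_k\|<\infty$ and $E_{k-1}X_k(s)=0$ for all $k,s$. Here $E_{k-1}=E(\cdot\mid\mathcal F_{k-1})$. Let $\mu_k$ be the regular conditional law of $X_k$ given $\mathcal F_{k-1}$. We call $\mu=(\mu_k)$ the *characteristics* of the row. Two rows, possibly on different spaces, are *similar* if their characteristics have the same distribution. Put
$$R(X)=E\Big\|\sum a_kX_k\Big\|,\qquad R^*(X)=\sup\{R(X'):X'\text{ is similar to }X\}.$$

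Let $\mathcal P_n$ be a family of rows. It is *saturated* if it contains every row similar to one of its members, and then $\sup_{\mathcal P_n}R=\sup_{\mathcal P_n}R^*$. Any family defined by conditions on the distribution of $\mu$ is saturated. If the $\mu_k$ are nonrandom, the summands are independent and $R^*=R$.

With $\tau(M)=\sum a_kE(\|X_k\|-M)_+$, the standing assumptions of Datta and Hannan are
$$b_n\to0,\qquad \lim_{M\to\infty}\overline{\lim_n}\ \sup_{\mathcal P_n}\tau(M)=0,\tag{2.1}$$
and their conclusion is
$$\sup_{\mathcal P_n}R\to0.\tag{2.2}$$

Write $\phi_c$ for the projection of $\mathbb R$ onto $[-c,c]$, and $\phi=\phi_1$. Fix a Borel map $G$ such that $G(\nu,U)$ has law $\nu$ on $\mathcal X$ when $U$ is uniform on $[0,1]$. We shall use the minimax theorem of Fan (1953): infimum and supremum may be interchanged for a real function that is convex in the minimizing variable, on a convex set, and affine and continuous in the maximizing variable, on a compact convex set. The compact set will be the set of random probability vectors on a finite set, with the weak\* topology of $L_\infty$.

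All our lower bounds rest on the following lemma.

**LEMMA 2.1.** *Let $(\mathcal G_k)$ be a filtration, and let $\mu_k$ be $\mathcal G_{k-1}$ measurable random laws, jointly distributed as the characteristics of a row $X$. Let $Z_k\in\mathcal X$ and $w_k\in[-1,1]$ be $\mathcal G_k$ measurable. Suppose that, for all Borel $B$,*
$$E(w_k\mid\mathcal G_{k-1},Z_k)=0,\qquad E(|w_k|1_B(Z_k)\mid\mathcal G_{k-1})\le2\mu_k(B).\tag{2.3}$$
*Then $E\|\sum a_kw_kZ_k\|\le4R^*(X)$.*

**PROOF.** By (2.3), the positive and negative parts of $w_k$ define the same random measure $\alpha_k(B)=E(w_k^\pm1_B(Z_k)\mid\mathcal G_{k-1})$, and $\alpha_k\le\mu_k$. Hence
$$\kappa_k^\pm(B)=\mu_k(B)+\tfrac12\big\{w_k^\pm[1_B(Z_k)-\mu_k(B)]-\alpha_k(B)+\alpha_k(\mathcal X)\mu_k(B)\big\}$$
are probability measures, with $E(\kappa_k^\pm\mid\mathcal G_{k-1})=\mu_k$.

Take independent uniforms $U_k$, independent of everything else, and put $X_k^\pm=G(\kappa_k^\pm,U_k)$. In the filtration $\mathcal G_k\vee\sigma(U_1,\dots,U_k)$, both $X^+$ and $X^-$ are rows similar to $X$. Since $\mu_k$ is centered, integrating $X_k^+(s)-X_k^-(s)$ over $U_k$ gives $\frac12w_kZ_k(s)$. Now apply Jensen's inequality. □

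We next define the entropy. Suppose $m<\infty$ and put $d_k=a_kX_k$. For adapted real sequences $f,g$ and $\delta>0$, let
$$\Delta_\delta(f,g)=\sum_k(W_k+E_{k-1}W_k),\qquad W_k=1\wedge\frac{(f_k-g_k)^2}{\delta^2}.$$
By Minkowski's inequality, $\Delta_\delta^{1/2}$ satisfies the triangle inequality almost surely. Define
$$H(\delta)=\sup_T\ \inf_{(g^j)}\ E\max_{s\in T}\ \min_{j\ge1}\{\log j+\Delta_\delta(d(s),g^j)\},$$
where $T$ ranges over finite subsets of $S$ and $(g^j)$ over infinite lists of adapted real sequences. Thus $H(\delta)$ is the length of a description of the summands plus the error that the description leaves. Finally, put
$$\Psi(\delta)=\sum_kE\min(\|d_k\|^2/\delta,\ \|d_k\|).$$

**THEOREM 2.1.** *Let $X$ be any row with $m<\infty$.*

(a) *For every $\delta>0$,*
$$\delta H(\delta)\le400R^*+22\delta.$$

(b) *For every $\delta_0>0$ and integer $I\ge0$, with $\delta_i=2^{-i}\delta_0$,*
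$$R\le13\Psi(\delta_0)+17\sum_{i=1}^I\delta_i\{1+H(\delta_i)\}+2m\delta_I.$$

**PROOF.** (a) Lemma 2.1 does not use that the weights sum to one. We may therefore replace $X_k$ by $d_k/\delta$ and take $a_k=\delta=1$. Write $\Delta=\Delta_1$. Fix a finite $T$ and a random probability vector $\rho$ on $T$, defined on the space $(\Omega,P)$ of the row.

*Step 1: a feedback channel.* Let $\Pi_0$ be the uniform law of $\theta=(\theta_1,\dots,\theta_m)$, where $\theta_k=(U_k,\eta_k,\xi_k)\in[0,1]\times\{\pm1\}^2$. Let $Q_0$ be the law of $(\omega,\sigma,\theta)$ under which $\omega\sim P$, the index $\sigma$ has conditional law $\rho(\omega)$, and $\theta\sim\Pi_0$ is independent of both. Let $\mathcal G_k$ be generated by $\mathcal F_k$ and $\theta_1,\dots,\theta_k$. Put
$$Z_k=X_k\ \text{ if }\eta_k=1,\qquad Z_k=G(\mu_k,U_k)\ \text{ if }\eta_k=-1.\tag{2.4}$$

We build another law $Q$ step by step, keeping the law of $(\omega,\sigma)$. Given $(\omega,\sigma,\theta_{<k})$, let $(U_k,\eta_k)$ be uniform. This determines the posterior
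$$p_k(s,Z_k)=Q(\sigma=s\mid\mathcal G_{k-1},Z_k).$$
Choose a version for which $p_k(\cdot,z)$ is a probability vector, jointly measurable with respect to $\mathcal G_{k-1}$ and $z$. Let $c_k(z)$ be the least root in $[\min_Tz,\max_Tz]$ of
$$\sum_{s\in T}p_k(s,z)\,\phi(z(s)-c)=0.$$
Put $e_k=\phi(Z_k(\sigma)-c_k(Z_k))$. Given all the preceding variables, let the sign $\xi_k$ have mean $e_k/2$. By the choice of $c_k$,
$$E_Q(\xi_k\mid\mathcal G_{k-1},Z_k)=0.\tag{2.5}$$

Let $D=\sum E_Qe_k^2$. A sign with mean $t$ has relative entropy at most $t^2$ with respect to a fair sign. The chain rule for relative entropy thus gives
$$\mathrm{KL}(Q\,|\,Q_0)\le D/4.\tag{2.6}$$
For fixed $\theta$, the sequence $g_k^\theta=c_k(X_k)$ is adapted to $(\mathcal F_k)$. By (2.4), the $k$th term of $\Delta(X(\sigma),g^\theta)$ equals $2E_Q(e_k^2\mid\omega,\sigma,\theta_{<k})$. Hence
$$E_Q\Delta(X(\sigma),g^\theta)=2D.\tag{2.7}$$

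*Step 2: a bound on $D$.* Let $q_k$ be the conditional law of $X_k$ given $\mathcal G_{k-1}$ under $Q$. Then $Z_k$ has conditional law $(q_k+\mu_k)/2$. Using jointly measurable densities with respect to $q_k+\mu_k$, choose a $\mathcal G_{k-1}$ measurable random set $B_k$ with $q_k\ge3\mu_k$ on $B_k$ and $q_k\le3\mu_k$ off it.

Under $Q_0$ the conditional law of $X_k$ is still $\mu_k$. Therefore
$$F=\sum_k\{1_{B_k}(X_k)-2\mu_k(B_k)\}$$
satisfies $E_{Q_0}e^F\le1$. The entropy inequality $E_QF\le\mathrm{KL}(Q|Q_0)+\log E_{Q_0}e^F$ and (2.6) give $\frac13\sum E_Qq_k(B_k)\le D/4$. Consequently
$$\sum_kQ(Z_k\in B_k)\le\tfrac23\sum_kE_Qq_k(B_k)\le D/2.$$

By (2.5) and the choice of $B_k$, the multipliers $w_k=\xi_k1[Z_k\notin B_k]$ satisfy (2.3) under $Q$. Also $E_Qw_kc_k(Z_k)=0$, integrability following from $|c_k(z)|\le\|z\|$. Since $t\phi(t)\ge\phi(t)^2$, Lemma 2.1 yields
$$4R^*\ge\sum_kE_Qw_k\{Z_k(\sigma)-c_k(Z_k)\}\ge\tfrac12\sum_kE_Qe_k^21[Z_k\notin B_k]\ge D/4.$$
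Thus $D\le16R^*$.

*Step 3: minimax.* For a finitely supported law $\Pi$ on adapted sequences, put
$$h_\Pi(s)=-\log\int e^{-\Delta(X(s),g)}\,\Pi(dg)\in[0,2m].$$
Apply the entropy inequality conditionally on $(\omega,\sigma)$. By (2.6) and (2.7),
$$E\sum_s\rho(s)\Big\{-\log\int e^{-\Delta(X(s),g^\theta)}\,\Pi_0(d\theta)\Big\}\le2D+D/4\le36R^*.$$
Replace $\Pi_0$ by the empirical law of a large independent sample. Bounded convergence gives $\inf_\Pi E\sum_s\rho(s)h_\Pi(s)\le36R^*$.

This holds for every $\rho$, and $h_\Pi$ is convex in $\Pi$. The minimax theorem therefore provides a $\Pi$ with $Eh\le36R^*+1$, where $h=\max_Th_\Pi$.

*Step 4: a list.* Fix $\omega$ and put $r=h+1$. For $s\in T$, the ball
$$\{g\in\operatorname{supp}\Pi:\Delta(X(s),g)\le r\}$$
has $\Pi$-measure at least $e^{-h}-e^{-r}\ge e^{-r}$. A maximal disjoint collection of these balls thus has at most $e^r$ members.

Draw $g^1,g^2,\dots$ independently from $\Pi$, independently of $\omega$. The time $J$ by which every member has been hit has conditional mean at most $e^{2r}$, so $E(\log J\mid\omega)\le2r$. By maximality and the triangle inequality, each $s\in T$ has some $j\le J$ with $\Delta(X(s),g^j)\le9r$. By Fubini's theorem, some realization of the list has expected cost at most $11Er\le396R^*+22$. This proves (a).

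(b) Fix a finite $T$. For $1\le i\le I$ take a list $(g^{i,j})_j$, and let $g^{0,j}=0$. Put
$$h_i=\max_{s\in T}\min_j\{\log j+\Delta_{\delta_i}(d(s),g^{i,j})\}.$$
Note that $\delta_0Eh_0\le2\Psi(\delta_0)$.

Fix $s\in T$ and one member $g^i=g^{i,j_i}$ of each list. Let $W_k^i=1\wedge(d_k(s)-g_k^i)^2/\delta_i^2$. We have
$$d_k(s)=\{d_k(s)-\phi_{\delta_0}(d_k(s))\}+\sum_{i=1}^IL_k^i+\phi_{\delta_I}(d_k(s)-g_k^I),\tag{2.8}$$
where
$$L_k^i=\phi_{\delta_{i-1}}(d_k(s)-g_k^{i-1})-\phi_{\delta_i}(d_k(s)-g_k^i).$$
Subtract conditional expectations in (2.8), which leaves the left side unchanged, and sum over $k$. The first term on the right contributes at most $2\Psi(\delta_0)$ to the expected maximum. The last contributes at most $2m\delta_I$.

For the middle terms put $t_k=\phi((g_k^i-g_k^{i-1})/(4\delta_i))$, which does not involve $s$. Then
$$|L_k^i-4\delta_it_k|\le7\delta_i(W_k^{i-1}+W_k^i),\qquad t_k^2\le W_k^{i-1}+W_k^i.\tag{2.9}$$
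Both inequalities are immediate if either $W$ equals one. Otherwise $L_k^i=g_k^i-g_k^{i-1}=4\delta_it_k$, and the second follows from the Cauchy–Schwarz inequality.

Since $e^t\le1+t+t^2$ on $[-1,1]$, the variable
$$\Xi_i=\sum_{j_{i-1},\,j_i}(j_{i-1}j_i)^{-2}\exp\Big\{\Big|\sum_k(t_k-E_{k-1}t_k)\Big|-\sum_kE_{k-1}t_k^2\Big\}$$
has mean at most $2(\pi^2/6)^2<e^2$. Thus $E\log\Xi_i\le2$.

Only countably many choices of $s$ and the $j_i$ occur, so all these relations hold simultaneously almost surely. We may therefore take for $j_i$ the random minimizer associated with $s$. Then (2.9) gives
$$\Big|\sum_k(L_k^i-E_{k-1}L_k^i)\Big|\le4\delta_i\log\Xi_i+11\delta_i(h_{i-1}+h_i).$$
Sum over $i$, take expectations, optimize the lists and let $T\uparrow S$. □

**COROLLARY 2.1.** *Let $\mathcal P_n$ be saturated, with $m<\infty$. Let $v>0$ satisfy $\Psi(v)\le v$ for all its members, and put*
$$\lambda=v+\sup_{\mathcal P_n}\ \sup_{0<\delta\le v}\delta H(\delta).$$
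*Then, for an absolute constant $C$,*
$$\lambda/400\le v+\sup_{\mathcal P_n}R\le C\lambda\log(2m).\tag{2.10}$$
*If $\sum a_k^2E\|X_k\|^2\le v^2$ for all members, then $\log(2m)$ may be replaced by $\log(2+mv^2/\lambda^2)$.*

**PROOF.** The lower bound follows from (a). For the upper bound, use (b) with $\delta_0=v$ and $I=\lceil\log_2m\rceil$. In the last case take $\delta_0=v^2/\lambda\le v$, so that $\Psi(\delta_0)\le\lambda$, and the least $I$ with $m\delta_I\le\lambda$. □

One may take $v=\sup_{\mathcal P_n}(\sum a_k^pE\|X_k\|^p)^{1/p}$ for any $p\in[1,2]$ for which this is finite and positive. With equal weights and $E\|X_k\|^2\le1$ we can take $v=m^{-1/2}$, and the two sides of (2.10) then differ only by a factor of order $\log(2+1/\lambda)$.

We turn to a criterion stated in terms of the characteristics alone. A *predictable bracket* is a sequence of pairs $l_k\le u_k$ of real Borel functions of $(\nu_{\le k};x_{\le k})$, where the $\nu_i$ are laws on $\mathcal X$ and $x_i\in\mathcal X$. Its *cost* at $(\nu,x,s)$ is
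$$\sum_ka_k\Big\{\int1\wedge(u_k-l_k)(\nu_{\le k};x_{<k},z)\,\nu_k(dz)+1\big[x_k(s)\notin[l_k,u_k](\nu_{\le k};x_{\le k})\big]\Big\}.$$
The first term is the expected width and the second records a miss.

Let $N(\epsilon)\le\infty$ be the least $N$ with the following property. For each finite $T\subset S$ there are $N$ predictable brackets and a Borel set $A$, with $P(\mu\in A)\ge1-\epsilon$, such that for every $\nu\in A$, every sequence $x$ and every $s\in T$, one of the brackets has cost at most $\epsilon$. Similar rows have the same $N(\epsilon)$.

**THEOREM 2.2.** *Assume (2.1).*

(a) *We have $\sup_{\mathcal P_n}R^*\to0$, and hence (2.2), provided that*
$$b_n\sup_{\mathcal P_n}\log N(\epsilon)\to0\quad\text{for every }\epsilon>0.\tag{2.11}$$

(b) *If $m_n<\infty$ and $\sup_{\mathcal P_n}R^*\to0$, then $\sup_{\mathcal P_n}\log N(\epsilon)=o(m_n)$ for every $\epsilon>0$.*

*In particular, if the $\mathcal P_n$ are saturated and $m_nb_n$ is bounded, then (2.2) and (2.11) are equivalent.*

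**PROOF.** (a) Fix $M\ge1$, a finite $T$, and $N=N(\epsilon)$ brackets with their set $A$. Take independent uniforms $U_k$ and fair signs $\eta_k$, independent of the row and its filtration. Define $Z_k$ by (2.4), and let $\mathcal G_k=\mathcal F_k\vee\sigma(U_i,\eta_i:i\le k)$. Given $\mathcal G_{k-1}$, the variables $Z_k$ and $\eta_k$ are independent and $Z_k\sim\mu_k$.

Integrating $2\eta_k\phi_M(Z_k(s))$ over $(U_k,\eta_k)$ gives $\phi_M(X_k(s))-E_{k-1}\phi_M(X_k(s))$. Therefore
$$E\max_T\Big|\sum a_kX_k(s)\Big|\le2\tau(M)+2E\max_T\Big|\sum a_k\eta_k\phi_M(Z_k(s))\Big|.$$

Evaluate the brackets at $(\mu;Z)$, and put $W_k^j=1\wedge(u_k^j-l_k^j)$. The quantity $|\phi_M(Z_k(s))-\phi_M(l_k^j)|$ is at most $2MW_k^j$ if there is no miss, and at most $2M$ otherwise. On $\{\mu\in A\}$, the last maximum is thus at most
$$\max_j\Big|\sum a_k\eta_k\phi_M(l_k^j)\Big|+2M\max_j\Big|\sum a_k\{W_k^j-E(W_k^j\mid\mathcal G_{k-1})\}\Big|+2M\epsilon.$$
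Off that event it is at most $M$. The displayed sums are martingales with bounded increments. The Azuma–Hoeffding bound on their moment generating functions gives, as $T\uparrow S$,
$$R\le2\tau(M)+6M\big\{\epsilon+(2b_n\log2N(\epsilon))^{1/2}\big\}.$$
The right side is the same for similar rows, so it bounds $R^*$. Let $n\to\infty$, then $\epsilon\to0$, then $M\to\infty$.

(b) Fix $0<\epsilon<1$. By (2.1), there is an integer $M\ge1$ such that $\sum a_kE\|X_k\|\le M\epsilon^2/8$ on $\mathcal P_n$ for large $n$. Let $\gamma\le\epsilon^3/440$ be the reciprocal of an integer, and take $n$ so large that also $R^*\le\gamma$ on $\mathcal P_n$.

Fix a row and a finite $T$. Put $\Gamma=\gamma\mathbb Z\cap[-M,M]$. Let $\bar z\in\Gamma^T$ consist of the grid points nearest to $z(s)$, $s\in T$, with ties rounded up. Let $\bar\nu$ be the image of a law $\nu$ under this map.

*Step 1: a game.* A *play* is $p=(y_1,\dots,y_m,s,J)$, with $y_k\in\Gamma^T$, $s\in T$ and $J\subset\{1,\dots,m\}$. Its *record* $h_k$ before time $k$ consists of $y_{<k}$, the set $J\cap[1,k)$ and the values $y_i(s)$ for $i$ in that set. A *strategy* assigns to each $k$, record $h$ and $y\in\Gamma^T$ an interval $[l_k,u_k](h,y)\subset[-M,M]$, whose endpoints are Borel functions of $\nu_{\le k}$. The loss is
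$$L(p)=\sum_ka_k\Big\{\sum_y\bar\nu_k(y)(u_k-l_k)(h_k,y)+1[k\in J]\operatorname{dist}\big(y_k(s),[l_k,u_k](h_k,y_k)\big)\Big\}.$$
It is bounded and convex in the strategy. We claim that, at $\nu=\mu$, some strategy satisfies
$$E\max_pL(p)\le6\gamma.\tag{2.12}$$
By the minimax theorem, it suffices to find a strategy with $EL\le5\gamma$ against each random play $(Y_1,\dots,Y_m,\sigma,J)$ defined jointly with $\mu$.

*Step 2: the response to a random play.* Let $\mathcal G_{k-1}=\sigma(\mu_{\le k},h_k)$, and let $\mathcal G_m$ be generated by $\mu$ and the whole play. For fixed $k$, put
$$q(y,t)=P(k\in J,\ Y_k=y,\ Y_k(\sigma)=t\mid\mathcal G_{k-1}),$$
$$q(y)=\sum_tq(y,t),\qquad\pi(y)=\bar\mu_k(y)\wedge\tfrac12q(y).$$
If $q(y)=0$, take $l=u=0$ and $w_\pm=0$. Otherwise let $l\le u$ be lower and upper quantiles of $q(y,\cdot)$ that cut off mass $\pi(y)$, and take both equal to a median when $\pi(y)=q(y)/2$. There are then functions $w_\pm(y,\cdot)$ with
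$$1[t>u]\le w_+\le1[t\ge u],\qquad1[t<l]\le w_-\le1[t\le l],\qquad\sum_tq(y,t)w_\pm(y,t)=\pi(y).$$
All these choices can be made measurably. In every case $\bar\mu_k(y)(u-l)=\pi(y)(u-l)$. With $w=w_+-w_-$, it follows that
$$\bar\mu_k(y)(u-l)+\sum_tq(y,t)\operatorname{dist}(t,[l,u])=\sum_tq(y,t)\,w(y,t)\,t.$$
Hence this strategy has $EL=E\sum a_kw_kY_k(\sigma)$, where $w_k=1[k\in J]\,w(Y_k,Y_k(\sigma))$.

Using a fresh uniform, adjoined to the filtration at time $k$, draw $Z_k$ from $\mu_k$ conditioned on $\bar z=Y_k$. If $\bar\mu_k(Y_k)=0$, then $w_k=0$ almost surely and we put $Z_k=0$. Since
$$E(w_k1[Y_k=y]\mid\mathcal G_{k-1})=0,\qquad E(|w_k|1[Y_k=y]\mid\mathcal G_{k-1})\le2\bar\mu_k(y),$$
condition (2.3) holds.

The function $w(y,\cdot)$ is nondecreasing and has $q(y,\cdot)$-integral zero, so $w(y,-M)\le0\le w(y,M)$. Therefore $w_kY_k(\sigma)\le w_kZ_k(\sigma)+\gamma$, even when $|Z_k(\sigma)|>M$. Lemma 2.1 gives $EL\le4R^*+\gamma\le5\gamma$, which proves (2.12).

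*Step 3: the brackets.* Fix a strategy satisfying (2.12), and let
$$A=\Big\{\nu:\ \max_pL(p)\le12\gamma/\epsilon,\ \ \sum a_k\nu_k(\|z\|>M)\le\epsilon/4\Big\}.$$
By Markov's inequality, $P(\mu\in A)\ge1-\epsilon$.

A *message* is a set $J$ together with a label in $\Gamma$ for each of its elements. A message and $\bar x_{<k}$ determine a record, and hence an interval at $y=\bar x_k$. Define the bracket of the message to be this interval widened by $\gamma+\epsilon/8$ on each side when $\|x_k\|\le M$, and to be $[\min_Tx_k,\max_Tx_k]$ otherwise.

Given $\nu\in A$, $x$ and $s$, form a message recursively. Put $k$ in $J$, with label $\bar x_k(s)$, exactly when $a_k\ge\epsilon/(4m)$ and $\bar x_k(s)$ is farther than $\epsilon/8$ from the strategy's interval. The loss bound gives $\sum_Ja_k\le96\gamma/\epsilon^2$. Hence $|J|\le\beta m$, where $\beta=384\gamma/\epsilon^3\le1$.

The widths contribute at most $12\gamma/\epsilon+2\gamma+\epsilon/2$ to the cost. A miss requires $k\in J$ or $a_k<\epsilon/(4m)$, so misses contribute at most $96\gamma/\epsilon^2+\epsilon/4$. The total is at most $\epsilon$.

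There are at most $(e|\Gamma|/\beta)^{\beta m}$ messages with $|J|\le\beta m$. Thus
$$m^{-1}\log N(\epsilon)\le\beta\log\{e(2M/\gamma+1)/\beta\},$$
and the right side tends to zero with $\gamma$. □

**REMARK 2.1.** Countability of $S$ settles questions of measurability, and is no restriction when the averages are separable processes. The proof of Theorem 2.2(a) also works for uncountable $S$, with $T=S$, if regular conditional laws exist, the suprema and brackets are measurable, and one family of brackets serves all of $S$. The variables $G(\mu_k,U_k)$ are then replaced by draws from the product of the kernels $\mu_k$.

## 3. A Discussion of the Conditions

We first compare (2.11) with equicontinuity. Suppose $(S,d)$ is totally bounded, and put $V_k(s;\rho)=\sup_{d(t,s)<\rho}|X_k(t)-X_k(s)|$. The condition of Datta and Hannan is
$$\lim_{\rho\to0}\overline{\lim_n}\ \sup_{\mathcal P_n}E\sup_s\sum_ka_kE_{k-1}V_k(s;\rho)=0.\tag{3.1}$$
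Cover $S$ by $\rho$-balls with centers $s_1,\dots,s_g$. For each ball, take as bracket the minimum and maximum of $x_k$ over the points of $T$ in it. There are no misses at those points, and the cost is at most $2\sum a_kE_{k-1}V_k(s_i;\rho)$. By Markov's inequality, (3.1) makes $\sup_{\mathcal P_n}N(\epsilon)$ eventually bounded. Thus Theorem 2.2(a) contains their theorem in the present setting. It further allows $\exp\{o(1/b_n)\}$ brackets, which may depend on the past and may occasionally miss.

Datta and Hannan allow the filtration to depend on $s$. If it is only required to contain the past of the coordinate $s$, their conclusion can fail. Let $S=\mathbb Q\cap[0,1)$ and $a_k=1/n$. Choose $c(s)\in\{\pm1\}^n$ so that every sign pattern occurs in each interval $I_u=[(u-1)/n,u/n)$. Let $U$ be uniform on $\{1,\dots,n\}$ and independent of i.i.d. fair signs $\xi_k$. Put $X_k(s)=\xi_kc_k(s)$ for $s\in I_U$, and $X_k(s)=\xi_k$ otherwise.

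For each $s$, the $X_k(s)$ are i.i.d. fair signs independent of $U$. Moreover $V_k(s;\rho)$ is at most 2, and vanishes unless $I_U$ meets $(s-\rho,s+\rho)$. Its expectation given the past of that coordinate is thus at most $4\rho+4/n$. Their hypotheses hold, yet the average has norm one. This is why we use a common filtration.

Next, the lower bounds need $R^*$ rather than $R$. Let $S=\{\pm1\}^n$, $a_k=1/n$, and
$$X_k(s)=\xi_ks_k\,1[s_i=\xi_i\text{ for all }i<k].$$
This row has $R=1$, as the index $s=\xi$ shows. The row $(-1)^kX_k$ has the same characteristics, but $R\le2/n$. Hence no condition on the characteristics can be necessary and sufficient for arbitrary unsaturated families.

Finally, the logarithm in (2.10) is attained. Let $S=\{\pm1\}^m$, $X_k(s)=\xi_ks_k$ and $a_k=c/k$, where $c=(\sum_{k\le m}1/k)^{-1}\le1/\log m$. Then $R=R^*=1$, and we may take $v=2c$. List all $2^i$ choices for the first $i=m\wedge\lceil c/\delta\rceil$ summands, and approximate the others by zero. This gives $H(\delta)\le1+3c/\delta$, so $\lambda\le7/\log m$.

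In the same example (2.1) holds. Listing the first $\lceil m^{1-\epsilon}\rceil$ signs of $s$, and using the bracket $[\min_Tx_k,\max_Tx_k]$ at later times and off the support of $\mu_k$, gives $\log N(\epsilon)=o(m)$. So for general weights the necessary condition of Theorem 2.2(b) is not sufficient. We do not obtain an exact criterion for arbitrary weights and arbitrary saturated families.

## 4. A Statistical Application

In a sequential design problem, such as that of Datta (1995), each experiment is selected in the light of earlier observations. Let $\mathcal U$ be the nonempty set of laws on $\mathcal X$ that the available experiments give to the centered summand, for example a centered log-likelihood. Assume that
$$\lim_{M\to\infty}\sup_{\nu\in\mathcal U}\int(\|z\|-M)_+\,\nu(dz)=0.\tag{4.1}$$
Let $\mathcal P_n$ consist of all rows with $\mu_k\in\mathcal U$ almost surely. For this family there is an exact criterion for all weights with $b_n\to0$.

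Fix $\gamma>0$, and let $\mathcal T_0$ be the collection of nonempty finite subsets of $S$. Put a finite set $V$ in $\mathcal T_{i+1}$ if some $\nu\in\mathcal U$ gives mass at least $\gamma$ to the set of $z$ for which there is an $r$ with
$$\{s\in V:z(s)\le r\}\in\mathcal T_i\quad\text{and}\quad\{s\in V:z(s)\ge r+\gamma\}\in\mathcal T_i.\tag{4.2}$$
This set is Borel, since $r$ may be chosen among the values of $z$ on $V$. By induction, the $\mathcal T_i$ decrease and are closed under finite supersets. Let $D(\gamma)=\sup\{i:\mathcal T_i\ne\emptyset\}$.

This recursion is a variant of that of Littlestone (1988). For binary classes, Blanchard and Kpotufe (2025) characterize online learnability by a hierarchy of the same kind. The next theorem is a counterpart for real, possibly unbounded summands and general weights.

**THEOREM 4.1.** *Assume (4.1) and $b_n\to0$. Then (2.2) holds if and only if $D(\gamma)<\infty$ for every $\gamma>0$.*

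**PROOF.** Suppose $D=D(\gamma)<\infty$. The *rank* of $V$ is the largest $i$ with $V\in\mathcal T_i$. Let $l_V(z)$ be the least value $r$ of $z$ on $V$ for which $V\cap\{z\le r\}$ has the rank of $V$. Let $u_V(z)$ be the larger of $l_V(z)$ and the greatest value $r$ for which $V\cap\{z\ge r\}$ has that rank. Then
$$\nu(u_V-l_V\ge\gamma)<\gamma\quad\text{for all }\nu\in\mathcal U,\tag{4.3}$$
since otherwise $V$ would have higher rank.

First take $m$ equal weights. To a word in $\{-,0,+\}^m$ associate the bracket $[l_{V_k}(x_k),u_{V_k}(x_k)]$, where $V_1=T$. According to the $k$th letter, $V_{k+1}$ is the part of $V_k$ on which $x_k$ lies below the bracket, all of $V_k$, or the part on which $x_k$ lies above it. Use $[0,0]$ if $V_k$ is empty.

Given $x$ and $s$, choose a nonzero letter exactly at each miss, so that $s$ stays in $V_k$. Each miss lowers the rank, so there are at most $D$ of them. On the Borel set of sequences $(\nu_k)$ satisfying the inequality in (4.3) for all nonempty $V\subset T$, the cost is at most $2\gamma+D/m$. Hence $N(3\gamma)\le(2m+1)^D$ for large $m$.

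If this holds for every $\gamma$, Theorem 2.2(a) shows that $r_m=\sup E\|X_1+\dots+X_m\|$, taken over all designs, is $o(m)$. Thus for each $\epsilon>0$ there is a $c_\epsilon$ with $r_m\le\epsilon m+c_\epsilon$ for all $m$. A nonrandom subsequence of a row again has its conditional laws in $\mathcal U$. For general weights, therefore,
$$R\le\int_0^{\max a_k}E\Big\|\sum_{k:\,a_k>t}X_k\Big\|\,dt\le\epsilon+c_\epsilon b_n^{1/2},$$
which proves (2.2).

Conversely, suppose $D(\gamma)=\infty$. Choose $j$ with $a_1+\dots+a_j\ge1/2$, and choose $V_1\in\mathcal T_j$. At time $k\le j$, given $V_k\in\mathcal T_{j-k+1}$, draw $X_k$ from a law witnessing this membership, and draw an independent fair sign $\xi_k$.

If $X_k$ satisfies (4.2) with $V=V_k$ and $i=j-k$, let $t_k$ be the least admissible threshold among its values on $V_k$. Put $w_k=\xi_k$, and let $V_{k+1}$ be the upper or lower set in (4.2) according as $\xi_k$ is $1$ or $-1$. Otherwise put $w_k=t_k=0$ and $V_{k+1}=V_k$. After time $j$, use a fixed law in $\mathcal U$ and put $w_k=0$.

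Every $s$ in the nonempty set $V_{j+1}$ satisfies
$$w_k\{X_k(s)-t_k-\gamma/2\}\ge|w_k|\gamma/2,\qquad k\le j.$$
Also $Ew_k(t_k+\gamma/2)=0$ and $E|w_k|\ge\gamma$. Lemma 2.1 gives $R^*\ge\gamma^2/16$. The $\mu_k$ take finitely many values, all in $\mathcal U$, so every similar row belongs to $\mathcal P_n$. Hence (2.2) fails. □

For an example, let $S=(\mathbb Q\cap[0,1])\times\mathbb N$. Experiment $i$ produces $z(t,i)=1[W\le t]-t$, with $W$ uniform on $[0,1]$, and $z(t,i')=0$ for $i'\ne i$. No totally bounded metric satisfies (3.1) for all designs, because two of the points $(1/2,i)$ must lie within any prescribed distance. The distribution-free theory does not apply either, since thresholds have infinite Littlestone dimension.

With equal weights, however, $N(\epsilon)\le(m+1)\lceil2/\epsilon\rceil$. To bracket $(t,i)$, it is enough to specify the first time, if any, at which experiment $i$ is used, and an interval of length at most $\epsilon/2$ containing $t$. The uniform law therefore holds over all designs.
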